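# One Object Suffices: Conditional Variance Penalties and Domain Shift Robustness for Residual Tanh Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional variance regularization (CoRe) asks a predictor to agree on different images of the same object. Heinze-Deml and Meinshausen proved that this protects against arbitrarily strong style shifts if both the logit and the effect of style on the image are linear. We consider nonlinear style. We assume that the core features and the equations of the image manifold are computed exactly by a tanh encoder with $L$ hidden layers and a full-rank linear shortcut. We also impose explicit nondegeneracy conditions, which hold for almost all invertible residual networks with a wide enough last block.

For almost every object, we prove that a tanh network with at most $L$ hidden layers, *of any width*, that is constant on the images of this *one* object is an affine function of the core features on the images of *all* objects. Finitely many noise-free images suffice: one more than the number of trained weights, with styles drawn from any density. Together with ungrouped labelled data, this yields a classifier that asymptotically attains the smallest possible worst-case error over all style shifts. The invariance is stable under small penalties and image noise if the weights are bounded. If a feed-forward head is added to the network, the number of objects needed is bounded in terms of the head and the core dimension alone. The proofs rest on the Ax–Schanuel theorem. We make no claim of computational efficiency.

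**Keywords:** Domain shift; Grouped observations; Distributional robustness; Identifiability; Functional transcendence

## 1 Introduction

A classifier that relies on pose, colour or image quality can fail once these *style* features are distributed differently. Heinze-Deml and Meinshausen (2017) proposed to steer it towards the stable *core* features by grouping images of the same object and penalizing the variance of the prediction within groups. In their experiments the learned invariance spreads well beyond the grouped objects. Ten identities help on unseen people, and groups taken from one class still improve the classifier. They motivate one experiment by the idea that a single coloured elephant should be enough to teach that colour is irrelevant.

Their theorem on strong interventions explains this transfer for linear style. The *orbits*, meaning the sets of possible images of each object, are then parallel affine spaces, so one orbit reveals all others. Under nonlinear style, different objects have orbits of different shapes. A flexible network seems free to be constant along the observed orbits and to use style everywhere else.

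We show that networks of the right depth do not have this freedom, however wide they are. We describe the model in §2 and the estimators in §3. The results are stated in §4 and proved in the appendix. All of them assume a nondegenerate tanh encoder with $L$ hidden layers and a linear shortcut (Assumption 1). Our contributions are:

(i) **Invariance on one orbit.** A network with $L$ hidden layers that is constant on a typical orbit is constant on every orbit. If consecutive layers of the encoder are fully connected, a nonconstant network of any depth can be constant on that orbit only by reproducing the first $L-1$ layers of the encoder unit by unit (Theorem 1).

(ii) **Domain shift robustness from one object.** Finitely many noise-free images of one object identify the core features up to an affine map, and lead to the optimal worst-case error (Theorem 2). For bounded weights, a small penalty on this object certifies approximate invariance for all objects (Theorem 3).

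(iii) **Deeper predictors.** If a feed-forward head follows the first $L$ layers, the number of objects needed is bounded independently of the size of these layers, the number of pixels and the style dimension. The bound has the right order for wide heads of fixed depth at least three (Theorem 4).

### 1.1 Motivating example

Let images be points of $\mathbb R^2$, with style $x_2$ and core feature
$$\Phi(x)=x_1+\tanh(x_1+x_2)+\tanh(x_1-2x_2).$$
The orbits are the level curves of $\Phi$, and their shape changes with the level. Suppose we see a short arc of the curve $\Phi=z_1$.

The function $(\Phi(x)-z_1)\,x_2$ vanishes on this arc and depends on style for every other object. Networks with one hidden layer approximate it arbitrarily well on compact sets, so one might expect some wide network to behave in the same way exactly. By Theorem 1, none does. The only networks with one hidden layer that are constant on the arc are the functions $u\Phi+b$. With two hidden layers this fails, as $\tanh(x_2+\Phi(x)-z_1)-\tanh x_2$ shows.

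### 1.2 Related work

Theorem 1 of Heinze-Deml and Meinshausen (2017) treats logistic regression with additive, linear style. Bai et al. (2025) give guarantees for finitely many noisy pairs, with a style subspace in a fixed feature space. For nonlinear mixing, von Kügelgen et al. (2021) identify the core features from the population distribution of pairs. Their model is nonparametric and more general than ours, but pairs are needed throughout the distribution of objects. Kivva et al. (2022) identify piecewise affine generators without pairs, under a Gaussian mixture prior.

The closest mathematical results state that a nondegenerate tanh network is determined by its input–output map (Fefferman, 1994; Vlačić and Bölcskei, 2021). Grohs and Trödler (2026) add stable recovery from finitely many values at generic inputs. In our problem no value of the encoder is observed, and all grouped inputs lie in one level set, on which the encoder is constant. The difficulty is that different networks can agree on such a set, as the example shows.

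## 2 Setting

### 2.1 Causal graph

We use the structural equations of Heinze-Deml and Meinshausen. The label $Y$ and the identity of the object determine the core features, interventions act on the style features, and the image is
$$X=k_x(X^{\rm core},X^{\rm style}).$$
Here $k_x:\mathcal Z\times\mathcal S\to\mathbb R^p$ is real analytic. The sets $\mathcal Z\subseteq\mathbb R^r$ and $\mathcal S\subseteq\mathbb R^q$ are open and connected, with $r,q\ge1$ and $r+q\le p$. The orbit of an object with core $z$ is $O_z=k_x(z,\mathcal S)$. A function is *invariant* if it is constant on every orbit. We then also regard it as a function of $z$.

A *network* consists of *units* arranged in hidden layers. Each unit is an affine function of $x\in\mathbb R^p$ and of the tanh of units in earlier layers, and so is the output. We identify a unit with this pre-activation. The definition covers feed-forward, convolutional and residual networks with tanh or logistic activation.

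Let $\mathcal N_D$ be the vector space of scalar networks with at most $D$ hidden layers and arbitrary widths. Thus $\mathcal N_0$ consists of the affine functions, and $\mathcal N_D$ consists of the finite sums
$$g(x)=c+\beta^tx+\sum_i a_i\tanh g_i(x),\qquad g_i\in\mathcal N_{D-1}.\tag{1}$$
We write $\mathcal N_{D,w}$ for the networks with at most $w$ units per layer, and $P(D,w)$ for the number of weights of this architecture, biases included.

### 2.2 Data

We observe $m$ grouped objects. Object $j$ has core $z_j$ and $n_j$ images $x_{ji}=k_x(z_j,s_{ji})$. Cores and styles are latent. In addition, we have an independent sample of $n$ i.i.d. labelled images from a training distribution $F_0$, in which style may be confounded with $Y$ in any way.

### 2.3 Domain shift robustness

Let $\mathcal F$ contain all distributions of $(Y,X^{\rm core},X^{\rm style})$ under which $(Y,X^{\rm core})$ has the same law as under $F_0$. The worst-case loss is
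$$L_\infty(f)=\sup_{F\in\mathcal F}E_F\big[\ell(Y,f(X))\big].$$
If $f$ is invariant, $L_\infty(f)$ equals its risk under $F_0$.

## 3 Conditional variance regularization

### 3.1 CoRe estimator

The CoRe penalty is
$$\hat C(f)=\frac1m\sum_{j=1}^m\frac1{n_j}\sum_{i=1}^{n_j}\big(f(x_{ji})-\hat\mu_j\big)^2,$$
where $\hat\mu_j$ is the mean of $f$ over the images of object $j$. With infinite penalty weight, the CoRe estimator minimizes the empirical loss subject to $\hat C(f)=0$.

### 3.2 One-object estimator

The penalty can also be used to learn a representation. Fix a width $w$ and take $m=1$.

1. Find the smallest depth $\hat L$ for which some nonconstant $f\in\mathcal N_{\hat L,w}$ has $\hat C(f)=0$.
2. Let $\hat\Phi$ list a basis, modulo constants, of the span of all such $f$.
3. Train a classifier $\hat h_n$ on the labelled pairs $(\hat\Phi(X),Y)$, and predict with $\hat f_n=\hat h_n\circ\hat\Phi$.

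The first two steps use no labels and no knowledge of $q$, $r$ or the true depth.

## 4 Domain shift robustness from one object

**Assumption 1.**

(A1) There is a network $\Phi:\mathbb R^p\to\mathbb R^{p-q}$, the *encoder*, with $L\ge1$ hidden layers and units $y=(y_a)_a$, such that
$$\Phi(x)=b_0+Bx+A\tanh y(x),\qquad \Phi(k_x(z,s))=(z,0).$$
The matrix $B$ has rank $p-q$. So does the submatrix $A_L$ of $A$ that belongs to layer $L$. Every unit beyond the first layer has a nonzero weight from the preceding layer.

(A2) The Jacobian $\partial k_x/\partial s$ has rank $q$ everywhere. None of the functions $y_a$ and $y_a\pm y_b$ with $a\ne b$ is invariant.

(A3) The cores $z_j$ and styles $s_{ji}$ of the grouped images have a joint Lebesgue density.

The first $r$ outputs of $\Phi$ are the core features. The others, if there are any, vanish on all images. We call $z$ *regular* if all the functions listed in (A2) are nonconstant on $O_z$. By analyticity, almost every $z$ is regular. Condition (A3) allows the grouped images to come from one class and from an arbitrarily small range of styles.

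Invertible residual networks (Behrmann et al., 2019) provide examples. Let $\Psi$ be a composition of $L$ maps $x\mapsto x+V_l\tanh(W_lx+b_l)$ with $\|V_l\|\|W_l\|<1$, the last of which has at least $p-q$ units. Put $k_x(z,s)=\Psi^{-1}(z,0,s)$ on $\mathbb R^r\times\mathbb R^q$, and let $\Phi$ be the first $p-q$ coordinates of $\Psi$. Then $B=(I,0)$. For almost all weights, (A1) and (A2) hold, and so do the following two conditions.

(B1) All weights between consecutive hidden layers of $\Phi$ are nonzero.

(B2) No nontrivial integer combination of the $y_a$ is invariant.

For (A1) and (B1), one only has to avoid the zeros of finitely many nonzero polynomials in the weights. For (A2) and (B2), the $s$-derivative at $(0,0)$ of a given combination is analytic on the connected set of admissible weights. It is nonzero when all $V_l=0$ and the $W_l$ are generic. We assume (B1) and (B2) only where stated.

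### 4.1 Invariance on one orbit

**Theorem 1 (One orbit determines all orbits).** *Assume (A1) and (A2), and let $z$ be regular. Let $g$ be a network of any width that is constant on $k_x(z,U)$ for some nonempty open $U\subseteq\mathcal S$.*

1. *If $g\in\mathcal N_{L-1}$, then $g$ is constant on $\mathbb R^p$.*
2. *If $g\in\mathcal N_L$, then $g=u^t\Phi+b$ on $\mathbb R^p$ for some $u$ and $b$. In particular, $g$ is invariant.*
3. *Assume also (B1), and let $g$ be nonconstant and of any depth. Then every unit in the first $L-1$ layers of $\Phi$ equals, up to sign, a unit of $g$ on $\mathbb R^p$. Moreover, some $u^t\Phi$ with $u\neq0$ is an affine function of $x$ and the hidden activations of $g$.*

The proof is in Appendix A. Nothing is assumed about the weights of $g$, which may be chosen with full knowledge of $z$.

The idea is a count of equations. The orbit is a $q$-dimensional solution set of $p-q$ equations involving exponentials. By the Ax–Schanuel theorem, this leaves no room for further algebraic relations among the exponentials of any network. Hence units can cancel on the orbit only if they coincide there, and a network that is no deeper than the encoder cannot create new coincidences.

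The shortcut cannot simply be dropped. On a level curve of $\tanh x_1+2\tanh x_2$ and for small $b\ne0$, the function $\tanh(x_2+b)$ is affine in a suitable $\tanh(x_1+b')$, since both are Möbius functions of $\tanh x_1$ with the same pole.

### 4.2 Robustness under strong interventions

**Theorem 2 (One object suffices).** *Let Assumption 1 hold with $m=1$. Let $w$ be at least the width of $\Phi$, and let $n_1>P(L,w)$. With probability 1, $\hat L=L$ and*
$$\{f\in\mathcal N_{L,w}:\hat C(f)=0\}=\{u^t\Phi+b:\ u\in\mathbb R^{p-q},\ b\in\mathbb R\}.\tag{2}$$
*Every function of $\hat\Phi$ is then invariant. If $Y$ takes finitely many values, $\ell$ is the misclassification loss and $\hat h_n$ is a universally consistent rule, then*
$$L_\infty(\hat f_n)\to_p\inf_fL_\infty(f)\qquad(n\to\infty),$$
*where the infimum is over all measurable classifiers.*

The proof is in Appendix B. Nearest neighbours are one admissible rule (Stone, 1977). The grouped sample stays fixed as $n$ grows. By (2), the original CoRe estimator over $\mathcal N_{L,w}$ with infinite penalty weight is exactly invariant as well. On images, it coincides with empirical risk minimization over affine functions of the unobserved core features.

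### 4.3 Small penalties and noisy images

**Theorem 3 (Stability).** *Under the conditions of Theorem 2, each of the following holds with probability 1.*

1. *For every compact set $\Theta$ of weights of $\mathcal N_{L,w}$ there are $M,\kappa>0$ such that*
$$|f_\theta(x)-f_\theta(x')|\le M\,(1+\|x\|+\|x'\|)\,\hat C(f_\theta)^\kappa\tag{3}$$
*for all $\theta\in\Theta$, all $z\in\mathcal Z$ and all $x,x'\in O_z$.*
2. *Assume also (B1) and (B2), and fix $u$ such that $u^tA_L$ has no zero entry. For networks with the layer widths of $\Phi$, inequality (3) holds with $\kappa=1/2$ in a neighbourhood of the weights of $u^t\Phi$.*

*If the penalty is computed from images perturbed by at most $\tau$ in norm, both statements hold with $\hat C(f_\theta)+\tau^2$ in place of $\hat C(f_\theta)$.*

The proof is in Appendix C. For a Lipschitz loss, (3) bounds the change in risk from $F_0$ to any $F\in\mathcal F$ by a multiple of $(1+E_{F_0}\|X\|+E_F\|X\|)\,\hat C^\kappa$. The constants depend on the model, the architecture, $\Theta$ and the grouped sample. We do not estimate them, and they may be poor when the observed range of styles is small.

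### 4.4 Deeper predictors

Now let the predictor consist of a *trunk* with $L$ hidden layers, followed by a *head* with $K\ge1$ hidden layers of width $d\ge3$. The first layer of the head may read the input and the whole trunk, so its units lie in $\mathcal N_L$. Each later layer, and the output, reads only the layer before it. The penalty is applied to the output.

**Theorem 4 (Objects are needed only for the head).** *Let Assumption 1 hold.*

1. *Suppose every $n_j$ exceeds the number of weights of the predictor, and*
$$m>d(r+1)+(K-1)d(d+1).$$
*With probability 1, every predictor with $\hat C(f)=0$ is invariant.*
2. *Suppose the trunk is at least as wide as $\Phi$, and*
$$m\le\begin{cases}r\lfloor\log_2d\rfloor,&K=1,\\ d-1,&K=2,\\ (d-1)(d-2),&K\ge3.\end{cases}$$
*For any $m$ objects, some predictor vanishes on all their orbits and is not invariant.*

The proof is in Appendix D. For fixed $K\ge3$ and $d\ge r$, the number of objects at which a zero penalty implies invariance is therefore of order $d^2$, whatever the size of the trunk. Comparing with Theorem 2 shows that the position of the penalty matters. Imposed directly after the trunk, it needs one object, and any head can be trained afterwards.

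## 5 Further related work

Our use of the theorem of Ax (1971) follows the dimension counts in the theory of exponential fields (Zilber, 2005; Kirby, 2010). The passage from orbits to finitely many images is the known finite witness principle (Sontag, 2002; Amir et al., 2023). The second part of Theorem 3 is an analogue, on a level set, of the full-rank theorem of Grohs and Trödler (2026).

The construction for $K=1$ in Theorem 4 is the cube construction of discrete tomography (Matoušek et al., 2008; Dym et al., 2025). The one for $K\ge3$ adapts the saturation idea of Huang (2003). Anselmi et al. (2016) transfer invariance from stored templates to new objects when style is a unitary group action. Carlini et al. (2025) extract ReLU networks from their decision boundaries by adaptive queries.

## 6 Conclusion

Under a nondegenerate residual tanh model, the images of one object determine the core features of all objects, and the conditional variance penalty identifies them. Extra width increases the number of images used by our guarantee, but not the number of objects. Extra depth does increase the number of objects.

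The results require the encoder to be exactly a tanh network, and they concern global solutions of a nonconvex problem. Efficient algorithms, explicit stability constants and other analytic activations are natural next steps.

## Appendix A. Proof of Theorem 1

Fix $z$ and write $\bar g=g(k_x(z,\cdot))$. This function lies in the ring $\mathcal O$ of real analytic functions on $\mathcal S$. Since $\mathcal S$ is connected, $\mathcal O$ is an integral domain, and a network that is constant on $k_x(z,U)$ is constant on $O_z$. The fraction field $\mathcal M$ of $\mathcal O$ carries the derivations $\partial/\partial s_i$, whose common constants are $\mathbb R$. We use the following case of Theorem 3 of Ax (1971).

**Ax–Schanuel theorem.** *If $\gamma_1,\dots,\gamma_\nu\in\mathcal O$ are linearly independent over $\mathbb Q$ modulo constants, then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\gamma_1,\dots,\gamma_\nu,e^{\gamma_1},\dots,e^{\gamma_\nu})\ge\nu+\operatorname{rank}_{\mathcal M}(\partial\gamma/\partial s).$$

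Choose $C\in\mathbb R^{q\times p}$ whose rows complete those of $B$ to a basis of $\mathbb R^p$, and put $\xi=Cx$.

**Lemma 1.** *Let $g_1,\dots,g_N$ be networks of any depth such that the $\bar g_i$ are nonconstant and pairwise distinct up to sign. Then $1,\bar\xi_1,\dots,\bar\xi_q,\tanh\bar g_1,\dots,\tanh\bar g_N$ are linearly independent over $\mathbb R$.*

*Proof.* Let $\mathcal G$ be the finite set formed by the $g_i$, all their units and the units of $\Phi$. The functions $2\bar g$ with $g\in\mathcal G$ generate a free abelian subgroup of $\mathcal O/\mathbb R$. Choose integer combinations $\gamma_1,\dots,\gamma_\nu$ of these functions that represent a basis. Put $T_k=e^{\gamma_k}$ and $\mathbb F=\mathbb R(\bar\xi,T)$.

*Algebraic independence.* For $g\in\mathcal G$, the function $e^{2\bar g}$ is a positive constant times a Laurent monomial in $T$. Hence $\tanh\bar g\in\mathbb F$. By (A1),
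$$B\bar x=\text{const}-A\tanh\bar y.\tag{4}$$
So $\mathbb F$ contains $B\bar x$ and $C\bar x$, and thus all coordinates of $\bar x$. It then contains every $\bar g$ with $g\in\mathcal G$, and every $\gamma_k$.

Let $\rho$ be the rank of $\partial\gamma/\partial s$. By Ax–Schanuel, $\mathbb R(\gamma,T)$ has transcendence degree at least $\nu+\rho$. By (A2), there are $q-\rho$ coordinates of $\bar x$ whose gradients are linearly independent modulo those of $\gamma$. If an element is algebraic over a subfield, its gradient lies in the $\mathcal M$-span of the gradients of the generators. Since $\nabla T_k=T_k\nabla\gamma_k$, each of these coordinates raises the transcendence degree by one.

Therefore $\operatorname{trdeg}_{\mathbb R}\mathbb F\ge\nu+q$. As $\mathbb F$ has $\nu+q$ generators, *the functions $\bar\xi_1,\dots,\bar\xi_q,T_1,\dots,T_\nu$ are algebraically independent.*

*Linear independence.* In particular, $1$ and the $\bar\xi_k$ are linearly independent. Suppose that a nonempty sum $\sum_i a_i\tanh\bar g_i$, with all $a_i\ne0$, is affine in $\bar\xi$. Write $\chi_i=e^{2\bar g_i}=c_iT^{\alpha_i}$, where $\alpha_i\in\mathbb Z^\nu\setminus\{0\}$. Choose $\omega\in\mathbb Z^\nu$ such that all $e_i=\omega^t\alpha_i$ are nonzero. After replacing some pairs $(a_i,g_i)$ by $(-a_i,-g_i)$, all $e_i$ are positive.

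Let $t$ be an indeterminate. By algebraic independence, we may substitute $t^{\omega_k}T_k$ for $T_k$ while fixing $\bar\xi$. Since $\tanh\bar g_i=1-2/(1+\chi_i)$, it follows that
$$\sum_i\frac{a_i}{1+t^{e_i}\chi_i}$$
does not depend on $t$. Put $e_*=\min_ie_i$ and $\Pi=\prod_ie_i$. For $j\ge0$, the number $e_i$ divides $e_*(1+j\Pi)$ exactly when $e_i=e_*$. Expanding in powers of $t$ and taking the coefficient of $t^{e_*(1+j\Pi)}$ gives
$$\sum_{i:\,e_i=e_*}a_i\chi_i\,(\chi_i^\Pi)^j=0\qquad\text{for all }j\ge0.$$
The $\chi_i$ are distinct positive functions, so the $\chi_i^\Pi$ are distinct elements of $\mathbb F$. Their Vandermonde matrix is invertible. Hence $a_i\chi_i=0$ for the indices in the sum, a contradiction. ∎

**Cancellation rule.** Let a network $g$ of the form (1) be constant on $O_z$, and write $\beta=B^tu+C^tv$. On $\mathbb R^p$,
$$g-u^t\Phi=\text{const}+v^t\xi+\sum_ia_i\tanh g_i-\sum_a(u^tA)_a\tanh y_a.\tag{5}$$
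The left side is constant on $O_z$. Collect the terms on the right whose arguments agree up to sign on $O_z$. By Lemma 1, $v=0$, and every collected term whose argument is nonconstant on $O_z$ has coefficient zero.

From now on $z$ is regular, so the $y_a$ are nonconstant and distinct up to sign on $O_z$.

**Lemma 2.** *If a unit $y_a$ in layer $l$ of $\Phi$ agrees on $O_z$ with some $g\in\mathcal N_D$, then $D\ge l-1$.*

*Proof.* We use induction on $D$. Suppose $D\le l-2$, and apply the cancellation rule to $g-y_a$. The arguments contributed by $g$ lie in $\mathcal N_{D-1}$, and there are none if $D=0$. By induction, none of them agrees up to sign on $O_z$ with a unit of $\Phi$ in a layer above $D$.

The units of layer $L$ are not inputs of $y_a$, so they occur only through $u^t\Phi$. Hence $u^tA_L=0$, and $u=0$ by (A1). The units of layer $l-1>D$ then occur only through $y_a$. So all weights from that layer into $y_a$ vanish, contrary to (A1). ∎

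**First part.** We show by induction on $D\le L-1$ that any $g\in\mathcal N_D$ that is constant on $O_z$ is constant on $\mathbb R^p$. Write $g$ as in (1), with the $g_i$ nonconstant and distinct up to sign on $\mathbb R^p$. The sum is empty if $D=0$. The induction hypothesis, applied to $g_i$ and $g_i\pm g_j$, shows that they keep both properties on $O_z$. By Lemma 2, none of them agrees up to sign on $O_z$ with a unit of layer $L$. The cancellation rule gives $u^tA_L=0$, so $u=0$. It then gives $v=0$ and $a_i=0$ for all $i$.

**Second part.** If $g\in\mathcal N_L$, all arguments on the right of (5) lie in $\mathcal N_{L-1}$. By the first part, those that are constant, or equal up to sign, on $O_z$ are so on $\mathbb R^p$. The cancellations therefore take place on $\mathbb R^p$, and $g-u^t\Phi$ is constant.

**Third part.** List all units $g_1,g_2,\dots$ of $g$ layer by layer. Let $\mathcal V_i$ be the span of $1$, the coordinates of $x$ and $\tanh g_1,\dots,\tanh g_i$, as functions on $\mathbb R^p$. Let $N$ be the first index for which $\mathcal V_N$ contains a nonzero function $\varphi$ that vanishes on $O_z$. This index exists because $g$ is nonconstant, and $N\ge1$ by the first part. The units $g_1,\dots,g_N$ lie in $\mathcal V_{N-1}$. Hence they are constant, or equal up to sign, on $O_z$ only if they are so on $\mathbb R^p$.

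*Claim.* If $i\le N$ and $\pm g_i=y_a$ on $O_z$, then this holds on $\mathbb R^p$, and all units of $\Phi$ in layers below that of $y_a$ occur, up to sign, among $g_1,\dots,g_{i-1}$.

We argue by induction on $i$ and apply the cancellation rule to $\pm g_i-y_a$. Every coincidence between its arguments on $O_z$ holds on $\mathbb R^p$, by the choice of $N$, by regularity and by induction. Thus
$$\pm g_i-y_a=u^t\Phi+\text{const}\quad\text{on }\mathbb R^p.$$
Moreover, every $y_b$ whose tanh has a nonzero coefficient in $y_a+u^t\Phi$ occurs, up to sign, among $g_1,\dots,g_{i-1}$.

Suppose $u\ne0$. Then $u^tA_L\ne0$, so some unit of layer $L$ occurs among $g_1,\dots,g_{i-1}$. By induction, so do all units of the lower layers. Hence $\pm g_i-y_a\in\mathcal V_{i-1}$. This function vanishes on $O_z$, so it is zero by the choice of $N$. But $u^t\Phi$ is unbounded, because $u^tB\ne0$, and we have a contradiction.

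So $u=0$ and $\pm g_i=y_a$. By (B1), all units of the preceding layer occur among $g_1,\dots,g_{i-1}$. By induction, so do the lower ones. This proves the claim.

Finally, apply the cancellation rule to $\varphi$. By the claim, the cancellations again hold on $\mathbb R^p$, so $\varphi=u^t\Phi+\text{const}$. Here $u\ne0$, since $\varphi$ is nonzero and vanishes on $O_z$. Thus $u^t\Phi\in\mathcal V_N$, and some unit of layer $L$ occurs among $g_1,\dots,g_N$. By the claim, so do all units of the first $L-1$ layers. ∎

## Appendix B. Proof of Theorem 2

We use the finite witness principle in the following form.

**Lemma 3.** *Let $\Omega\subseteq\mathbb R^k$ be open and connected, and let $\mathcal H$ be a finite family of real analytic functions on $\mathbb R^P\times\Omega$. For almost every $(t_1,\dots,t_{P+1})\in\Omega^{P+1}$, there are no $\eta\in\mathbb R^P$ and $H_1,\dots,H_{P+1}\in\mathcal H$ such that $H_i(\eta,t_i)=0$ and $H_i(\eta,\cdot)\not\equiv0$ for all $i$.*

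*Proof.* If such $\eta$ and $H_i$ exist, then $H_i(\eta,\cdot)$ vanishes at $t_i$ to finite order. So some partial derivative $G_i$ of $H_i$ in $t$, possibly of order zero, satisfies $G_i(\eta,t_i)=0$ and $\nabla_tG_i(\eta,t_i)\ne0$. For fixed $G_1,\dots,G_{P+1}$, these conditions define a submanifold of $\mathbb R^P\times\Omega^{P+1}$ of codimension $P+1$. Its dimension is $(P+1)k-1$, so its projection to $\Omega^{P+1}$ is a null set. There are only countably many choices of the $G_i$. ∎

**First part.** By (A3), $z_1$ is almost surely regular, and the styles have a density given $z_1$. Apply Lemma 3 to $H(\theta,s)=f_\theta(k_x(z_1,s))$, with $P=P(L,w)$. A common value of $f_\theta$ on the grouped images can be subtracted from the output bias. So, almost surely, every $f\in\mathcal N_{L,w}$ with $\hat C(f)=0$ is constant on $O_{z_1}$.

By Theorem 1, such an $f$ has the form $u^t\Phi+b$, and it is constant if it has fewer than $L$ hidden layers. Conversely, $u^t\Phi+b$ lies in $\mathcal N_{L,w}$, has zero penalty, and is nonconstant for $u\ne0$. This proves (2) and $\hat L=L$.

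**Second part.** By (2), $\hat\Phi$ is an invertible affine transformation of $\Phi$. So $\hat\Phi(X)$ is an injective affine function of $X^{\rm core}$, and every function of $\hat\Phi$ is invariant. Hence $L_\infty(\hat f_n)$ is the error of $\hat f_n$ under $F_0$. Conditionally on the grouped sample, universal consistency shows that this error converges in probability to the Bayes error $R^*$ for predicting $Y$ from $X^{\rm core}$.

For any classifier $f$, the intervention that sets the style to a fixed $s_0\in\mathcal S$ gives
$$L_\infty(f)\ge \Pr\big(f(k_x(X^{\rm core},s_0))\ne Y\big)\ge R^*.$$
Thus $R^*=\inf_fL_\infty(f)$. ∎

## Appendix C. Proof of Theorem 3

**First part.** The function $\theta\mapsto\hat C(f_\theta)$ is real analytic. By Theorem 2, its zero set $I$ is nonempty and consists of weights of invariant networks. The inequality of Łojasiewicz (1959) states that, on a compact set, the distance to the nonempty zero set of an analytic function is at most a constant times a positive power of its absolute value. Thus $\operatorname{dist}(\theta,I)\le M_1\hat C(f_\theta)^\kappa$ on $\Theta$.

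On bounded sets of weights we have
$$|f_\theta(x)-f_{\theta'}(x)|\le M_2(1+\|x\|)\|\theta-\theta'\|,$$
because tanh is bounded and Lipschitz. Taking for $\theta'$ a nearest point of $I$ gives (3).

**Second part.** Let $\theta^*$ be the weights of $u^t\Phi$. Let $J$ be the affine space obtained from $\theta^*$ by keeping the hidden weights and using the output weights of any $u'^t\Phi+b'$. All networks in $J$ are invariant. As above, it suffices to show $\operatorname{dist}(\theta,J)\le M_1\hat C(f_\theta)^{1/2}$ near $\theta^*$.

Put $h_a=\tanh y_a$. The derivative of $f_\theta$ at $\theta^*$ in a direction $\delta$ is
$$\dot f=\lambda_0+\sum_aG_a\lambda_a.$$
Here $\lambda_a$ is the affine function of the inputs of unit $a$ whose coefficients are the corresponding entries of $\delta$, and $\lambda_0$ is defined in the same way for the output. The factor $G_a$ is a sum over the directed paths from $a$ to the output. Each path contributes the product of its weights and of $1-h_b^2$ over its units $b$.

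As polynomials in the variables $1-h_b^2$, the $G_a$ are nonzero, by (B1) and the choice of $u$. They involve disjoint sets of nonconstant monomials, since a path is determined by its units. Hence $1$ and the $G_a$ are linearly independent polynomials.

By (B2), the $\bar y_a$ are linearly independent over $\mathbb Q$ modulo constants for almost every $z_1$. The proof of Lemma 1 with $\gamma=2\bar y$ then shows that $\bar\xi$ and $\bar h$ are algebraically independent. By (4), each $\bar\lambda_a$ and $\bar\lambda_0$ is affine in $(\bar\xi,\bar h)$. The monomials $1,\bar\xi_k,\bar h_b$ are linearly independent over the ring of polynomials in the $\bar h_b^2$.

Suppose $\dot f$ is constant on $O_{z_1}$. Comparing the coefficients of these monomials shows that $\bar\lambda_a=0$ for all $a$, and that $\bar\lambda_0$ is constant. By the cancellation rule, an affine function of $(x,h)$ that is constant on a regular orbit has the coefficients of some $u'^t\Phi+b'$. For $\lambda_a$, which involves no unit of layer $L$, this forces $u'=0$ and then $b'=0$. So $\delta$ is parallel to $J$.

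By Lemma 3 with parameter $\delta$, almost surely $\dot f$ is constant on the grouped images only if it is constant on $O_{z_1}$. Let $R(\theta)$ be the vector of centred outputs on these images, so that $\|R(\theta)\|^2=n_1\hat C(f_\theta)$. The map $R$ vanishes on $J$. We have shown that its derivative at $\theta^*$ is injective on the directions orthogonal to $J$. By continuity, this holds uniformly at nearby points of $J$. A Taylor expansion around the projection of $\theta$ onto $J$ gives the required bound.

**Noisy images.** On bounded sets of weights, $f_\theta$ is uniformly Lipschitz in $x$. The empirical standard deviation is a seminorm, so perturbing the images changes $\hat C^{1/2}$ by at most a constant times $\tau$. ∎

## Appendix D. Proof of Theorem 4

**First part.** As in Appendix B, almost surely all $z_j$ are regular, and every predictor with zero penalty is constant on all $O_{z_j}$.

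Fix a predictor $f$, and let $g_{l,1},\dots,g_{l,d}$ be the units in layer $l$ of its head. Put $\mathcal V_1=\mathcal N_L$ and $\mathcal V_{l+1}=\operatorname{span}\{1,\tanh g_{l,i}:i\le d\}$. Then $g_{l,i}\in\mathcal V_l$ and $f\in\mathcal V_{K+1}$.

We attach an invariant *offset* $\psi_{l,i}\in\mathcal V_l$ to each unit. If $g_{l,i}$ is invariant, let $\psi_{l,i}=g_{l,i}$. Call two non-invariant units of the same layer equivalent if their sum or difference is invariant, and choose a representative $g^*$ of each class. For $g_{l,i}$ in that class, exactly one sign $\varepsilon_{l,i}$ makes $\psi_{l,i}=\varepsilon_{l,i}g_{l,i}-g^*$ invariant.

Let $\mathcal W_1$ be the space of affine functions of $z$, and let $\mathcal W_{l+1}=\operatorname{span}\{1,\tanh\psi_{l,i}:i\le d\}$. Call $z$ *exceptional* if it is a zero of some difference $\psi_{l,i}-\psi_{l,i'}$ that does not vanish identically on $\mathcal Z$.

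*Claim.* Let $z$ be regular and not exceptional. Every $g\in\mathcal V_l$ that is constant on $O_z$ is invariant and belongs, as a function of the core, to $\mathcal W_l$.

For $l=1$ this is Theorem 1. Assume it holds for $l$. Then the non-invariant units of layer $l$ are nonconstant on $O_z$. Suppose two of them agree up to sign on $O_z$. The corresponding sum or difference is invariant by the claim for $l$, so it equals $\pm(\psi_{l,i}-\psi_{l,i'})$. It vanishes at $z$, and hence identically, since $z$ is not exceptional. So the two units agree up to sign on all images.

Now let $g\in\mathcal V_{l+1}$ be constant on $O_z$. By Lemma 1, its terms with non-invariant arguments cancel in groups on $O_z$, and therefore on all images. The remaining terms lie in $\mathcal W_{l+1}$. This proves the claim.

Almost every $z$ is regular and not exceptional. Applying the claim at one such point gives $\psi_{l,i}\in\mathcal W_l$. The offsets are therefore the units of a feed-forward network on $\mathbb R^r$ with $K$ layers of width $d$. This network has
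$$P=d(r+1)+(K-1)d(d+1)$$
weights, whatever the trunk is.

If $f$ is constant on all $O_{z_j}$ but not invariant, the claim for $l=K+1$ shows that every $z_j$ is exceptional. Apply Lemma 3 to the differences of units of this network on $\mathbb R^r$. Almost surely, no choice of its weights makes $z_1,\dots,z_{P+1}$ all exceptional. Since $m>P$, the first part follows.

**Second part.** Let the trunk contain the hidden layers of $\Phi$. The first layer of the head can then read $z$ and a fixed unit $y_a$.

For $K=1$, put $k=\lfloor\log_2d\rfloor$. Any $r$ points of $\mathbb R^r$ lie on a hyperplane. So there are nonzero affine functions $\lambda_1,\dots,\lambda_k$ of $z$ such that each $z_j$ is a zero of one of them. The predictor
$$f=\sum_{S\subseteq\{1,\dots,k\}}(-1)^{|S|}\tanh\Big(y_a+\sum_{i\in S}\lambda_i(z)\Big)$$
vanishes on every $O_{z_j}$, because its terms cancel in pairs. At a regular $z$ where no $\lambda_i$ vanishes, the largest shift is attained by only one $S$. By Lemma 1, $f$ is not constant on $O_z$.

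For $K\ge2$, put $N=d-1$. It suffices to find a feed-forward network $\psi\not\equiv0$ of $z$, with $K-1$ hidden layers of width $N$, that vanishes at all $z_j$. The spare unit in each layer can then compute the $(K-1)$-fold iterate $g$ of tanh at $y_a$, and we take
$$f=\tanh(g+\psi)-\tanh g.$$
This vanishes on all $O_{z_j}$. By Lemma 1, it is nonconstant on every regular orbit where $\psi\ne0$.

To construct $\psi$, choose a nonzero linear form $t=t(z)$ that separates the distinct $z_j$, and distinct numbers $b_1,\dots,b_N$. By partial fractions, the span $\mathcal E$ of $1$ and the $\tanh(t+b_i)$ consists of all functions
$$\frac{Q(e^{2t})}{\prod_i(1+e^{2b_i}e^{2t})},\qquad Q\text{ a polynomial of degree at most }N.$$
It contains a nonzero function that vanishes at any $N$ given points. This settles $K=2$.

For $K=3$, add points so that the values $t_j$ form $N$ blocks, each of $2\lfloor N/2\rfloor$ consecutive points. This is possible because $m\le N(N-1)$. The blocks have even size, so there is $\lambda_i\in\mathcal E$ that vanishes on block $i$ and is positive outside the interval spanned by that block. For a vector $\alpha$ with one entry $\alpha_j\in[-1,1]$ per point, choose $\mu_i^\alpha\in\mathcal E$, linearly in $\alpha$, such that $\mu_i^\alpha(t_j)=\alpha_j$ on block $i$. Set
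$$\psi=\sum_{i=1}^N\tanh(\Lambda\lambda_i+\mu_i^\alpha)-(N-1).$$
As $\Lambda\to\infty$, we have $\psi(t_j)\to\tanh\alpha_j$, and $\psi\to1$ at a fixed point to the right of all blocks. Both limits are uniform in $\alpha$. For large $\Lambda$, the value $\psi(t_j)$ is therefore negative when $\alpha_j=-1$ and positive when $\alpha_j=1$. The Poincaré–Miranda theorem gives an $\alpha$ with $\psi(t_j)=0$ for all $j$. This $\psi$ is analytic and nonzero, so it does not vanish identically on $\mathcal Z$.

For $K>3$, compose this $\psi$ with tanh another $K-3$ times. ∎
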